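\documentclass[conference,onecolumn,10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[nospace]{cite}

\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Proposition}{\bf Proposition}
\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Remark}{Remark}

\def\E{{\mathbf E}}
\def\Z{{\mathcal Z}}
\def\G{{\mathcal G}}
\def\LL{{\mathcal L}}
\def\I{{\mathbb I}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Generalization Bounds that Compose in Any Order: Leakage, Compression and Resampled Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how likely an undesirable event $E$ can be after an adaptive analysis, with transcript $Y$, of a data set $X$ of $n$ independent records. Small maximal leakage, sample compression and differential privacy each give an answer, but the answers do not combine: a few leaked bits followed by a private algorithm can reveal all of $X$. We show, for finite alphabets, that they combine in any order once every private step runs on a fresh, secret random subsample. If records are kept with probability $p$, the private steps are $\eps_t$-private, and the other steps have total maximal leakage $\ell$, then $P_{XY}(E)\le\alpha^{1-p}\exp\{\ell+n\sum_t\eps_t^2/8\}$, where $\alpha$ bounds the probability of $E$ for each fixed transcript. The exponent $1-p$ is optimal for every $p$. Our main theorem gives a bound of this form, with an additive term linear in the $\delta_t$, for $(\eps_t,\delta_t)$-private steps with small $\eps_t$. It also allows compression steps, for events that remain unlikely given the disclosed records. The proofs rest on a new measure of dependence, residual leakage, which we show to be minimal among measures with its event bound and its composition and preprocessing properties.
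\end{abstract}

\section{Introduction}

A data set is usually analyzed many times, and each analysis is chosen in light of the earlier ones. Three general properties are known to prevent overfitting in this setting: differential privacy~\cite{Validity,Stability}, sample compression~\cite{Cummings}, and short description length~\cite{Holdout} or, more generally, small maximal leakage~\cite{Leakage}. For the last, Issa, Esposito and Gastpar~\cite{IEG} proved that
\begin{align}\label{eq:source}
P_{XY}(E)\le\alpha\exp\{\LL(X\to Y)\}
\end{align}
whenever $E$ has probability at most $\alpha$ for every fixed output $y$. Maximal leakage is subadditive under adaptive composition~\cite{EGI}, so~\eqref{eq:source} can be evaluated one step at a time.

One would like such a bound for analyses that mix the three kinds of steps. Dwork \emph{et al.}~\cite{Holdout} introduced max-information to combine privacy with description length. On independent data, an $\eps$-private algorithm has max-information of order $\eps^2n$. After a non-private release, however, the data are no longer independent, and the bound becomes $\eps n$. For $(\eps,\delta)$-privacy, Rogers \emph{et al.}~\cite{Rogers} showed that no useful bound survives: a release of $O(\eps^{-1}\log(1/\delta)\log n)$ bits, followed by one private algorithm, can output the whole data set. Nissim \emph{et al.}~\cite{Limits} showed that post hoc generalization itself does not compose. Conditional mutual information~\cite{CMI} covers each of the three kinds separately, but its adaptive composition theorem needs a stronger variant. Sibson's information gives bounds similar to~\eqref{eq:source}, and its composition was left open in~\cite{EGI}. Recent work has sharpened the underlying change-of-measure inequalities~\cite{Liu} and the max-information bounds for private algorithms~\cite{Lampert}.

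We show that the obstruction disappears if each private step sees only a fresh, secret random subsample, as it already does in private stochastic gradient descent~\cite{Abadi}. The non-private steps may still use all the data. Suppose that the records are independent and that the analysis interleaves, in any order, steps of total maximal leakage $\ell$, disclosures of $m$ records, and $(\eps_t,\delta_t)$-private steps with $\eps_t\le1/3$ that keep each record with probability $p_t\le1/2$. Then its generalization error, for a loss in $[0,1]$, is
\begin{align*}
O\left(\sqrt{\sum_tp_t^2\eps_t^2}+\sqrt{\frac{\ell+m\log n+\log(2/\beta)}{n}}\right),
\end{align*}
except with probability $\beta+24kn\sum_t\delta_t/\eps_t$, where $k$ is the number of steps (Theorem~\ref{thm:main} and Corollary~\ref{cor:gen}). The costs add, and the $\delta_t$ need not shrink with $\ell$ or $m$. For pure privacy we find the best exponent of $\alpha$ in a bound like~\eqref{eq:source}: it equals the fraction of records dropped (Theorems~\ref{thm:pure} and~\ref{thm:converse}). In particular, resampling cannot be omitted even when $\delta=0$.

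Our tool is \emph{residual leakage}, a form of maximal leakage to an observer who already holds a random part of the data. Its closest relatives are the leave-one-out and leave-many-out KL stability of Feldman and Steinke~\cite{FS} and Blanc~\cite{Blanc}. Those quantities average over the output and bound mutual information. Ours takes the worst output, which lets Finner's inequality~\cite{Finner} turn it into a bound on every event.

\section{Main Results}

Let $X=(X_1,\dots,X_n)$ have independent coordinates in an alphabet $\Z$. Input and output alphabets are finite, and no upper bound depends on their sizes. Logarithms are natural. For an event $E$, write $E_y=\{x:(x,y)\in E\}$. The maximal leakage of a channel $K(y|x)$ is $\LL(K)=\log\sum_y\max_xK(y|x)$.

An \emph{analysis} is a sequence of $k$ steps, each using fresh randomness. Step $t$ is a channel $K_t(y_t|x)$, and the transcript $Y=(Y_1,\dots,Y_k)$ has channel $K=\prod_tK_t$. The channel $K_t$, its type and its parameters may all depend on $y_1,\dots,y_{t-1}$; we suppress this in the notation. A bound on a sum of parameters is always meant to hold for every sequence of outputs.

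For $U\subseteq[n]$, let $x_U$ be $x$ with the coordinates outside $U$ replaced by an erasure symbol $\bot$. Let $\pi_\theta$ be the law of a random set that contains each index independently with probability $\theta$. We identify sets with binary strings.

\subsection{Residual Leakage Bound}

A \emph{predictor} is a channel $Q(y|x_U)$ whose input is a partly erased data set. For $\theta\in[0,1)$, define the \emph{residual leakage} of $K$ by
\begin{align}\label{eq:def}
\LL_\theta(K)=\min_Q\ \max_{x,y:\,K(y|x)>0}\ \E_{U\sim\pi_\theta}\left[\log\frac{K(y|x)}{Q(y|x_U)}\right].
\end{align}
The minimum exists by compactness and lower semicontinuity. The definition does not involve the law of $X$. Equivalently, $\LL_\theta(K)\le\ell$ if and only if some predictor satisfies
\begin{align}\label{eq:gm}
K(y|x)\le e^{\ell}\prod_{u\subseteq[n]}Q(y|x_u)^{\pi_\theta(u)}\quad\text{for all }x,y.
\end{align}

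\begin{Proposition}\label{prop:basic}
Residual leakage has the following properties.
\begin{enumerate}
\item $0\le\LL_\theta(K)\le\LL_0(K)=\LL(K)$.
\item It does not increase when the output is post-processed, or when each record $x_i$ is preprocessed by a fixed map $h_i$.
\item If an analysis satisfies $\sum_t\LL_\theta(K_t)\le\ell$, then $\LL_\theta(K)\le\ell$.
\end{enumerate}
\end{Proposition}

\begin{IEEEproof}
1) Averaging the expectation in~\eqref{eq:def} over $y\sim K(\cdot|x)$ gives an average of KL divergences, so $\LL_\theta\ge0$. Among predictors that ignore their input, the best is $Q(y)\propto\max_xK(y|x)$, with value $\LL(K)$. For $\theta=0$, only such predictors matter.

2) For preprocessing, let the predictor apply the same maps. For a post-processing channel $W(z|y)$, \eqref{eq:gm} and H\"older's inequality give
\begin{align*}
\sum_yW(z|y)K(y|x)\le e^\ell\prod_u\Big(\sum_yW(z|y)Q(y|x_u)\Big)^{\pi_\theta(u)}.
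\end{align*}

3) Use the product of optimal predictors for the steps, all with the same $U$.
\end{IEEEproof}

We will use Finner's inequality~\cite{Finner}. Let $f_1,\dots,f_N\ge0$, where $f_a$ depends only on the coordinates in $u_a\subseteq[n]$, and let $c_a>0$ satisfy $\sum_{a:\,i\in u_a}c_a\le1$ for every $i$. Since the $X_i$ are independent,
\begin{align}\label{eq:finner}
\E\Big[\prod_af_a(X)^{c_a}\Big]\le\prod_a\big(\E f_a(X)\big)^{c_a}.
\end{align}

\begin{Theorem}\label{thm:event}
Let $Y$ be the output of a channel $K$ on $X$, and let $\theta\in[0,1)$. If $P_X(E_y)\le\alpha$ for all $y$, then
\begin{align}\label{eq:event}
P_{XY}(E)\le\alpha^{1-\theta}\exp\{\LL_\theta(K)\}.
\end{align}
\end{Theorem}

\begin{IEEEproof}
Take $Q$ as in~\eqref{eq:gm} with $\ell=\LL_\theta(K)$, and fix $y$. Apply~\eqref{eq:finner} to the indicator of $E_y$, with weight $1-\theta$, and to the functions $Q(y|x_u)$, with weights $\pi_\theta(u)$. Each coordinate receives total weight $1$. Hence
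\begin{align*}
\E\big[\I\{X\in E_y\}K(y|X)\big]\le e^\ell\alpha^{1-\theta}\prod_u\big(\E\,Q(y|X_u)\big)^{\pi_\theta(u)}\le e^\ell\alpha^{1-\theta}\sum_u\pi_\theta(u)\,\E\,Q(y|X_u),
\end{align*}
where the last step is the AM--GM inequality. Now sum over $y$.
\end{IEEEproof}

The case $\theta=0$ is~\eqref{eq:source}.

\begin{Remark}\label{rem:sibson}
For $\theta>0$, the same computation with weights $\pi_\theta(u)/\theta$ and no indicator gives $\sum_y(\E K(y|X)^{1/\theta})^\theta\le e^{\LL_\theta(K)}$. Thus Sibson's information of order $1/\theta$ is at most $\LL_\theta(K)/(1-\theta)$ under every product distribution.
\end{Remark}

\subsection{Pure Differential Privacy Bound}

A channel $A$ on $(\Z\cup\{\bot\})^n$ is \emph{$(\eps,\delta)$-private} if $A(B|z)\le e^\eps A(B|z')+\delta$ for every set $B$ of outputs, whenever one of $z,z'$ is obtained from the other by erasing one record. It is \emph{$\eps$-private} if $\delta=0$. The \emph{$p$-resampled} version of $A$ is the channel
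\begin{align*}
K(y|x)=\E_{S\sim\pi_p}\,A(y|x_S).
\end{align*}
The set $S$ is not released and is drawn anew at each step.

\begin{Theorem}\label{thm:pure}
Let $p\in[0,1)$. Suppose that each step of an analysis is either a channel with maximal leakage $\ell_t$ or a $p$-resampled $\eps_t$-private channel, with $\sum_t\ell_t\le\ell$ and $\sum_t\eps_t^2\le\rho$. If $P_X(E_y)\le\alpha$ for all $y$, then
\begin{align*}
P_{XY}(E)\le\alpha^{1-p}\exp\{\ell+n\rho/8\}.
\end{align*}
\end{Theorem}

\begin{IEEEproof}
Take $\theta=p$, and for a private step use $A$ itself as the predictor. If $K_t(y|x)>0$, then $f(U)=\log A(y|x_U)$ is finite, and it changes by at most $\eps_t$ when one index is added to $U$. The moment generating function form of McDiarmid's inequality~\cite{McDiarmid} gives
\begin{align}\label{eq:lautum}
\E_U\left[\log\frac{K_t(y|x)}{A(y|x_U)}\right]=\log\E_U\,e^{f(U)-\E f(U)}\le\frac{n\eps_t^2}{8}.
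\end{align}
So $\LL_p(K_t)\le n\eps_t^2/8$. Apply Proposition~\ref{prop:basic} and Theorem~\ref{thm:event}.
\end{IEEEproof}

\begin{Remark}
Dwork \emph{et al.}~\cite{Holdout} apply McDiarmid's inequality to the data, whose independence is lost after a release. In~\eqref{eq:lautum} it is applied to the erasure pattern, which is always fresh. The average of~\eqref{eq:lautum} over $y\sim K_t(\cdot|x)$ is the lautum information~\cite{Lautum} between that pattern and the output.
\end{Remark}

The exponent in Theorem~\ref{thm:pure} cannot be improved. As in~\cite{Rogers}, the analysis below first releases a syndrome. It then uses weak private steps to lengthen the syndrome, and each new symbol makes the next one cheaper.

\begin{Theorem}\label{thm:converse}
Let $n\ge2$, $b=\lceil\log_2n\rceil$ and $q=2^b$, and let $X$ be uniform on $\mathbb F_q^n$. Given $p\in(0,1]$, $\eps\in(0,1/n]$ and an integer $r\ge1$, there is an analysis that recovers $X$ with probability at least $1/2$. It consists of one step with maximal leakage at most $(\lceil(1-p)n\rceil+r)\log q$, followed by $k'$ steps that are $p$-resampled $\eps$-private channels, where
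\begin{align*}
k'\eps^2\le\frac{258\,b\log(2nb)}{r}.
\end{align*}
Consequently, a bound $P_{XY}(E)\le C\alpha^\gamma\exp\{\ell+Cn\rho\}$, with constants $C$ and $\gamma$, can hold for all analyses of the kind in Theorem~\ref{thm:pure} only if $\gamma\le1-p$. For $p=1$, no $\gamma>0$ is possible even with $C\ell$ in place of $\ell$.
\end{Theorem}

\begin{IEEEproof}
Choose distinct $a_1,\dots,a_n\in\mathbb F_q$, and let $\sigma_d(x)=\sum_ix_ia_i^{d-1}$ for $d\in[n]$. Vandermonde matrices are invertible. Therefore $(\sigma_1,\dots,\sigma_n)$ is a bijection of $\mathbb F_q^n$, and two distinct vectors with the same $\sigma_1,\dots,\sigma_d$ differ in more than $d$ positions. Put $h=\lceil(1-p)n\rceil$. The first step releases the first $\min\{n,h+r\}$ symbols $\sigma_d(x)$.

Suppose that we hold estimates of the first $h+j$ symbols, where $r\le j<n-h$. We learn the next symbol one bit at a time. Among the vectors consistent with the $h+j$ estimates, let $C_0$ be the set of those for which the desired bit is $0$. Let $\mathrm{dist}(z)$ be the least number of unerased positions in which $z$ differs from a member of $C_0$. The channel $A$ outputs $1$ with probability
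\begin{align*}
\frac12+\frac{\eps}{4}\min\{j,\mathrm{dist}(z)\}\in\left[\frac12,\frac34\right],
\end{align*}
and $0$ otherwise. Erasing a record changes this probability by at most $\eps/4$, and so does replacing one. Hence $A$ is $\eps$-private under either change.

Assume that the estimates are correct. If the bit is $0$, then $\mathrm{dist}(x_S)=0$, and the resampled channel has mean output $1/2$. If the bit is $1$, then $\mathrm{dist}(x_S)\ge j$ whenever at most $h$ records are erased. This has probability at least $1/2$, because a binomial median is at most the ceiling of the mean~\cite{Kaas}. The mean output is then at least $1/2+\eps j/8$. Repeat the step
\begin{align*}
N_j=\left\lceil\frac{128\log(2nb)}{(\eps j)^2}\right\rceil\le\frac{129\log(2nb)}{(\eps j)^2}
\end{align*}
times, and compare the average with $1/2+\eps j/16$. By Hoeffding's inequality, the decision is wrong with probability at most $1/(2nb)$. There are at most $nb$ bits, so all are correct with probability at least $1/2$. The bound on $k'$ follows from $k'=b\sum_jN_j$ and $\sum_{j\ge r}j^{-2}\le2/r$.

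Finally, take $r=\lceil\sqrt n\rceil$, and let $E$ be the event that the final estimate equals $X$. Then $\alpha=q^{-n}$, $\ell=(1-p+o(1))\,n\log q$ and $n\rho=O(\sqrt n\log^2n)$. Letting $n\to\infty$ gives the last two claims.
\end{IEEEproof}

\subsection{Approximate Differential Privacy and Compression Bound}

We now turn to the main theorem. Fix $\theta\in(0,1)$, and for $p\in(0,\theta)$ set
\begin{align*}
\kappa(p)=\frac{p(1-\theta)}{\theta-p}.
\end{align*}
We allow three types of steps.
\begin{itemize}
\item A \emph{leakage step} is a channel with $\LL_\theta(K_t)\le\ell_t$. It suffices that $\LL(K_t)\le\ell_t$.
\item A \emph{disclosure} outputs a pair $(i,x_i)$, where $i$ is chosen by an arbitrary rule that sees all of $x$. A compression scheme of size $m$ amounts to $m$ disclosures followed by post-processing.
\item A \emph{private step} is a $p_t$-resampled $(\eps_t,\delta_t)$-private channel, with $0<p_t<\theta$ and $0<3\eps_t\max\{1,\kappa(p_t)\}\le1$.
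\end{itemize}

\begin{Theorem}\label{thm:main}
Consider an analysis with $k$ steps of these types, in any order, with at most $m$ disclosures and
\begin{align*}
\sum_t\ell_t\le\ell,\qquad\sum_tp_t\kappa(p_t)\eps_t^2\le\rho,\qquad\sum_t\delta_t/\eps_t\le\Delta.
\end{align*}
Suppose that $P_X(E_y\,|\,X_T=x_T)\le\alpha$ for all $y$, all $T\subseteq[n]$ with $|T|\le m$, and all $x_T$ of positive probability. Then, for every $\zeta\in(0,1/k]$ with $\zeta<1-\theta$,
\begin{align}\label{eq:main}
P_{XY}(E)\le13\,n^m\,\alpha^{1-\theta-\zeta}\exp\{\ell+12n\rho\}+\frac{3n\Delta}{\zeta}.
\end{align}
\end{Theorem}

For $m=0$, the assumption on $E$ is the one in~\eqref{eq:source}. If all $p_t=p$ and the $\eps_t$ are small, the exponent can be taken as close as desired to the limit $1-p$ of Theorem~\ref{thm:converse}.

The argument for Theorem~\ref{thm:pure} does not extend, because an output produced on one subsample may be impossible on most others. We instead give the predictor a larger subsample and let it choose a subset. The next lemma shows that the posterior of the subsample, given the output, can be placed inside an \emph{independent} $U\sim\pi_\theta$ at a cost quadratic in $\eps$. Its first part follows the prefix-by-prefix analysis of~\cite{Rogers}, applied to the erasure pattern rather than to the data. The coupling is the standard sequential one for stochastic domination.

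\begin{Lemma}\label{lem:couple}
Let $K$ be a private step with parameters $p,\eps,\delta$ and underlying channel $A$. Let $Q$ be the predictor that keeps each record of $x_U$ independently with probability $p/\theta$ and runs $A$. Put $v=9np\kappa(p)\eps^2$. For every $(x,y)$ with $K(y|x)>0$, there exist a random set $S$ jointly distributed with $U\sim\pi_\theta$, a family $\G$ of sets, and a real random variable $Z=Z(S,U)$ such that
\begin{align}
&\frac{Q(y|x_U)}{K(y|x)}\ge\E\big[\I\{S\in\G\}e^{-Z}\,\big|\,U\big],\label{eq:c1}\\
&0\le\E[Z|S]\le v,\qquad\mathrm{Var}(Z|S)\le v.\label{eq:c2}
\end{align}
Moreover, $\eta(x,y):=\Pr(S\notin\G)$ satisfies, for every $x$,
\begin{align}\label{eq:c3}
\sum_yK(y|x)\,\eta(x,y)\le3n\delta/\eps.
\end{align}
\end{Lemma}

\begin{IEEEproof}
Fix $x$ and write $\kappa=\kappa(p)$. For a prefix $s_{<i}$ and $a\in\{0,1\}$, let $f_a$ be the law of the output of $K$, given that its resampling pattern begins with $(s_{<i},a)$. Averaging the privacy inequality over the rest of the pattern gives $f_a(B)\le e^\eps f_{1-a}(B)+\delta$. For $B_a=\{y:f_a(y)>e^{2\eps}f_{1-a}(y)\}$, this yields $f_a(B_a)\le e^{-\eps}f_a(B_a)+\delta$. Since $\eps\le1/3$,
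\begin{align}\label{eq:bad}
f_{1-a}(B_a)\le f_a(B_a)\le\frac{\delta}{1-e^{-\eps}}\le\frac{3\delta}{2\eps}.
\end{align}
Call the prefix \emph{good for $y$} if $y\notin B_0\cup B_1$ and $f_0(y)>0$. Let $\G$ consist of the strings $s$ for which $s_{<1},\dots,s_{<n}$ are all good for $y$. Let $\nu(s)=\pi_p(s)A(y|x_s)/K(y|x)$ be the posterior of the pattern. Outputs with $f_0(y)=f_1(y)=0$ do not occur with the given prefix. So~\eqref{eq:bad} and a union bound over $i$ give
\begin{align}\label{eq:nubad}
\sum_yK(y|x)\,\nu(\G^c)\le3n\delta/\eps.
\end{align}

Now fix $y$. Put $\lambda_i=f_1(y)/f_0(y)-1$ if $s_{<i}$ is good, and $\lambda_i=0$ otherwise. Then $\lambda_i$ depends only on $s_{<i}$, and $|\lambda_i|\le e^{2\eps}-1<3\eps$. Generate $S$ sequentially by
\begin{align*}
\Pr(S_i=0\,|\,S_{<i})=\frac{1-p}{1+p\lambda_i}.
\end{align*}
At a good prefix this is the conditional probability under $\nu$, by Bayes' rule. The law of $S$ therefore agrees with $\nu$ on $\G$. Hence $\eta(x,y)=\nu(\G^c)$, and~\eqref{eq:nubad} proves~\eqref{eq:c3}.

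Let $c=(1-\theta)/(1-p)$, so that $\kappa=cp/(1-c)$. Given $S$, put every $i\in S$ in $U$. Independently for each $i\notin S$, leave $i$ out of $U$ with probability $c(1+p\lambda_i)$, and put it in with the remaining probability $(1-c)(1-\kappa\lambda_i)$. Both numbers are positive by the assumption on $\eps$. Call this kernel $\Gamma(u|s)$. Given $S_{<i}$, the string $U_{<i}$ is independent of $(S_i,U_i)$, and so
\begin{align*}
\Pr(U_i=0\,|\,S_{<i},U_{<i})=\frac{1-p}{1+p\lambda_i}\cdot c(1+p\lambda_i)=1-\theta.
\end{align*}
Thus $U\sim\pi_\theta$.

Let $\Gamma_0$ be the same kernel with every $\lambda_i=0$, and set $Z=\log\big(\Gamma(U|S)/\Gamma_0(U|S)\big)$. Under the law $\pi_p(s)\Gamma_0(u|s)$, the set $u$ has law $\pi_\theta$, and $s$ keeps each element of $u$ independently with probability $p/\theta$. Therefore
\begin{align*}
\pi_\theta(u)\,Q(y|x_u)&=\sum_s\pi_p(s)\Gamma_0(u|s)A(y|x_s)=K(y|x)\sum_s\nu(s)\Gamma_0(u|s)\\
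&\ge K(y|x)\sum_{s\in\G,\ s\subseteq u}\Pr(S=s,U=u)\,e^{-Z(s,u)},
\end{align*}
which is~\eqref{eq:c1}.

Given $S$, the variable $Z$ is a sum over $i\notin S$ of independent terms. The $i$th term equals $\log a_i$ with probability $ca_i$ and $\log b_i$ with probability $(1-c)b_i$, where $a_i=1+p\lambda_i$ and $b_i=1-\kappa\lambda_i$. Its mean is a KL divergence, so it lies between $0$ and the $\chi^2$-divergence
\begin{align*}
cp^2\lambda_i^2+(1-c)\kappa^2\lambda_i^2=p\kappa\lambda_i^2.
\end{align*}
Since the logarithmic mean is at least the geometric mean, its variance is
\begin{align*}
c(1-c)\,a_ib_i\log^2(a_i/b_i)\le c(1-c)(a_i-b_i)^2=p\kappa\lambda_i^2.
\end{align*}
Summing over $i$ proves~\eqref{eq:c2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\eta(x,y)$ be the sum, over the private steps, of the quantities $\eta_t$ from Lemma~\ref{lem:couple}, and let $E'=E\cap\{\eta\le\zeta\}$. Applying~\eqref{eq:c3} conditionally on $X$ and the history gives $\E\,\eta(X,Y)\le3n\Delta$. By Markov's inequality, $P_{XY}(E\setminus E')\le3n\Delta/\zeta$. It remains to bound $P_{XY}(E')$ by the first term of~\eqref{eq:main}.

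\emph{Removing the disclosures.} For $\mathbf i\in[n]^m$, let $K^{\mathbf i}$ be the analysis whose $r$th disclosure always outputs $(i_r,x_{i_r})$. Then $K\le\sum_{\mathbf i}K^{\mathbf i}$ pointwise, and the definition of $E'$ does not involve the disclosure rules. Condition on $X_T$, where $T=\{i_1,\dots,i_m\}$. The records remain independent, and the sections of $E$ still have probability at most $\alpha$. The disclosures of $K^{\mathbf i}$ become constants, which are leakage steps with $\ell_t=0$. At the price of the factor $n^m$ in the bound on $P_{XY}(E')$, we may therefore assume $m=0$.

\emph{A pointwise inequality.} Let $Q_t$ be an optimal predictor for each leakage step, and the predictor of Lemma~\ref{lem:couple} for each private step. Put $Q=\prod_tQ_t$ and $\bar Q(y)=\E\,Q(y|X_U)$, where $U\sim\pi_\theta$ is independent of $X$. Fix $(x,y)$ with $P_{XY}(x,y)>0$. Taking $U=[n]$ shows that $\bar Q(y)>0$. Define
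\begin{align*}
\Lambda&=\log\frac{K(y|x)}{\bar Q(y)},&F&=\E_U\log\left(1+\frac{Q(y|x_U)}{\bar Q(y)}\right),\\
Z_0&=\sum_{t\text{ leakage}}\log\frac{K_t(y_t|x)}{Q_t(y_t|x_U)},&V&=\E_U\,e^{-Z_0}.
\end{align*}
We claim that if $\eta(x,y)\le\zeta$, then
\begin{align}\label{eq:point}
(1-\zeta)\Lambda\le F+\zeta\log(1+V)+B,\qquad B:=\ell+12n\rho+\frac34+\frac1e.
\end{align}
The right-hand side is nonnegative, so assume $\Lambda\ge0$. Draw $U\sim\pi_\theta$. Then draw the sets $S_t$ of Lemma~\ref{lem:couple}, one for each private step, conditionally independently given $U$. Let $G$ be the event that $S_t\in\G_t$ for all these $t$, so that $g:=\Pr(G^c)\le\zeta$. Let $Z=Z_0+\sum_{t\text{ private}}Z_t$. Multiplying the inequalities~\eqref{eq:c1} gives $Q(y|x_U)/\bar Q(y)\ge\E[\I_Ge^{\Lambda-Z}|U]$. By Jensen's inequality,
\begin{align}\label{eq:F}
F\ge\E\log\big(1+\I_Ge^{\Lambda-Z}\big)\ge\E[\I_G(\Lambda-Z)]\ge(1-\zeta)\Lambda-\E[\I_GZ].
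\end{align}
The choice of predictors gives $\E Z_0\le\ell$. Jensen's inequality on $G^c$ then gives
\begin{align}\label{eq:Z0}
\E[\I_GZ_0]=\E Z_0+\E[\I_{G^c}\log e^{-Z_0}]\le\ell+g\log\frac Vg\le\ell+\zeta\log(1+V)+\frac1e.
\end{align}
For a private step, $Z_t-\E[Z_t|S_t]$ has mean zero and second moment at most $v_t$. By~\eqref{eq:c2} and the Cauchy--Schwarz inequality on $G^c$, we get $\E[\I_GZ_t]\le v_t+\sqrt{\zeta v_t}$. Since $v:=\sum_tv_t\le9n\rho$ and $\zeta k\le1$,
\begin{align}\label{eq:Zt}
\sum_{t\text{ private}}\E[\I_GZ_t]\le v+\sqrt{\zeta kv}\le\frac43v+\frac34\le12n\rho+\frac34.
\end{align}
Inequalities~\eqref{eq:F}--\eqref{eq:Zt} prove~\eqref{eq:point}.

\emph{Integration.} By~\eqref{eq:point},
\begin{align*}
\I_{E'}\le e^B(1+V)^\zeta\left(\I_E\,e^{-\Lambda}e^{F/(1-\zeta)}\right)^{1-\zeta}.
\end{align*}
For fixed $x$ and $u$, the product of the $Q_t$ over leakage steps and the $K_t$ over private steps is a probability distribution in $y$. Hence $\E_{P_{XY}}V\le1$, and H\"older's inequality yields
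\begin{align}\label{eq:holder}
P_{XY}(E')\le e^B2^\zeta\Big(\sum_{y:\,\bar Q(y)>0}\bar Q(y)\,\E\big[\I\{X\in E_y\}e^{F(X,y)/(1-\zeta)}\big]\Big)^{1-\zeta}.
\end{align}
Apply~\eqref{eq:finner} to the functions $1+Q(y|x_u)/\bar Q(y)$, with weights $\pi_\theta(u)/(1-\zeta)$, and to the indicator of $E_y$, with weight $1-\theta/(1-\zeta)$. The means of the former functions have $\pi_\theta$-average $2$. By the AM--GM inequality, the expectation in~\eqref{eq:holder} is at most $2^{1/(1-\zeta)}\alpha^{1-\theta/(1-\zeta)}$. Thus $P_{XY}(E')\le4e^B\alpha^{1-\theta-\zeta}$, and $4e^{3/4+1/e}<13$.
\end{IEEEproof}

\begin{Corollary}\label{cor:gen}
Consider an analysis with $k$ steps, consisting of steps of total maximal leakage at most $\ell$, at most $m$ disclosures, and $p_t$-resampled $(\eps_t,\delta_t)$-private channels. Suppose that $p_t\in(0,1/2]$, $\eps_t\in(0,1/3]$, $\sum_tp_t^2\eps_t^2\le\rho$ and $\sum_t\delta_t/\eps_t\le\Delta$. For each transcript $y$, let $g_y:\Z^n\to\mathbb R$ change by at most $1/n$ when one record changes, and let $\mu_y=\E g_y(X)$. Then, for $\beta\in(0,1)$, with probability at least $1-\beta-24kn\Delta$,
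\begin{align*}
|g_Y(X)-\mu_Y|\le\frac mn+2\sqrt{12\rho+\frac{\ell+m\log n+\log(15/\beta)}{n}}.
\end{align*}
In particular, this bounds the generalization error, for a loss in $[0,1]$, of any hypothesis chosen from the transcript.
\end{Corollary}

\begin{IEEEproof}
Take $\theta=3/4$ and $\zeta=1/(8k)$. Then $\kappa(p_t)\le p_t$ and $1-\theta-\zeta\ge1/8$. Let $E=\{(x,y):|g_y(x)-\mu_y|>m/n+\tau\}$. Conditioning on at most $m$ records moves the mean of $g_y$ by at most $m/n$, so McDiarmid's inequality allows $\alpha=\min\{1,2e^{-2n\tau^2}\}$. The first term of~\eqref{eq:main} is then at most $15n^m\exp\{\ell+12n\rho-n\tau^2/4\}$. Set this equal to $\beta$.
\end{IEEEproof}

\subsubsection{Comparison with existing bounds}

Let all private steps have the same $\eps$ and $\delta$. When $\delta=0$, composing maximal leakage or max-information~\cite{EGI,Holdout} charges $\eps n$ per private step, which contributes an error of order $\sqrt{k\eps}$. Alternatively, one can take a union bound over the non-private outputs and use advanced composition~\cite{DRV} with the transfer theorem of~\cite{Stability}. This requires $\delta\ll e^{-\ell}n^{-m}$ and contributes an error of order
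\begin{align*}
\eps\sqrt{k\big(\ell+m\log n+\log(1/\beta)\big)}.
\end{align*}
Resampling at rate $1/2$ improves the privacy parameters only by a constant factor, so it changes neither estimate. Corollary~\ref{cor:gen} replaces the product by a sum and needs only polynomially small $\delta$. For example, let $\ell=\sqrt n$, $m=0$, $\eps=1/n$, $k=n^{3/2}$ and $\delta=n^{-7}$. Both earlier routes are vacuous here, even if $\delta$ is set to $0$. Corollary~\ref{cor:gen} gives error $O(n^{-1/4})$ at constant confidence.

The earlier estimates are not simply loose. By Theorem~\ref{thm:converse}, without resampling the entire data set can be recovered at these parameters, up to logarithmic factors. The same holds for the confidence factor. For $p=1$, replacing the first step of that analysis by a uniform guess leaves only private steps, and they recover $X$ with probability at least $\beta=q^{-r}/2$ while $k'\eps^2\log(1/\beta)=O(\log^3n)$.

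One could avoid the problem by reserving disjoint parts of the data for the private and the non-private steps. Theorem~\ref{thm:main} places no such restriction on the non-private steps, so it also covers releases that someone else has made from the same data.

\subsection{Gaussian Noise and $J_\infty$-Bounds}

Two other kinds of steps have residual leakage far below their maximal leakage, and can be used as leakage steps in Theorem~\ref{thm:main}. For a channel $W$, let $J_\infty(W)=\frac12\sum_y\big(\max_zW(y|z)-\min_zW(y|z)\big)$, as in~\cite{Computable,IEG}.

\begin{Proposition}\label{prop:examples}
Let $\theta\in(0,1)$.
\begin{enumerate}
\item Let $g:\Z\to\mathbb R^d$ satisfy $\|g(z)\|_2\le1$. If $K$ releases any finite quantization of $\frac1n\sum_ig(x_i)+\mathcal N(0,\sigma^2I_d)$, then
\begin{align*}
\LL_\theta(K)\le\frac{1-\theta}{\theta}\cdot\frac{1}{2n\sigma^2}.
\end{align*}
\item If $K$ applies a channel $W$ to $w$ records drawn uniformly without replacement, then
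\begin{align*}
\LL_\theta(K)\le\frac{w\,(e^{\LL(W)}-1)}{\theta n}\le\frac{2wJ_\infty(W)}{\theta n}.
\end{align*}
\end{enumerate}
\end{Proposition}

\begin{IEEEproof}
1) As with the data-dependent priors of Negrea \emph{et al.}~\cite{Negrea}, predict with the same Gaussian centered at an estimate of the mean. Let $\bar g=\frac1n\sum_ig(x_i)$ and $\hat g=\frac1{\theta n}\sum_{i\in U}g(x_i)$. Since $\hat g$ is unbiased, the expected log-ratio of the two densities at any $y$ is
\begin{align*}
\frac{\E_U\|y-\hat g\|^2-\|y-\bar g\|^2}{2\sigma^2}=\frac{\E_U\|\hat g-\bar g\|^2}{2\sigma^2}\le\frac{1-\theta}{2\theta n\sigma^2}.
\end{align*}
So~\eqref{eq:gm} holds for the densities. Integrate it over each quantization cell, using H\"older's inequality.

2) We use a smoothed predictor, as does Blanc~\cite{Blanc}. Generate $U$ as follows. Draw its size $N\sim\mathrm{Bin}(n,\theta)$ and put $b=\lfloor N/w\rfloor$. Draw independent uniform $w$-tuples $B_1,\dots,B_b$ of distinct indices, and pad their union at random to size $N$. By symmetry, $U\sim\pi_\theta$. Let $V_j(y)$ be the probability that $W$ outputs $y$ on the records indexed by $B_j$, and let $M(y)=\max_zW(y|z)$. Define
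\begin{align*}
Q(y|x_U)=\frac{\E\big[M(y)+\sum_{j\le b}V_j(y)\,\big|\,U\big]}{e^{\LL(W)}+b}.
\end{align*}
Fix $x$ and $y$ with $K(y|x)>0$, and condition on $b$. A further independent copy $V_{b+1}\le M$ has mean $K(y|x)$, so by exchangeability (with $0/0=0$),
\begin{align*}
\E\left[\frac{K(y|x)}{M+\sum_{j\le b}V_j}\right]\le\E\left[\frac{V_{b+1}}{\sum_{j\le b+1}V_j}\right]\le\frac1{b+1}.
\end{align*}
Two applications of Jensen's inequality now give
\begin{align*}
\E_U\log\frac{K(y|x)}{Q(y|x_U)}\le\E\log\frac{e^{\LL(W)}+b}{b+1}\le(e^{\LL(W)}-1)\,\E\frac{w}{N+1}\le\frac{w\,(e^{\LL(W)}-1)}{\theta n}.
\end{align*}
Finally, $e^{\LL(W)}-1\le2J_\infty(W)$ because $\sum_y\min_zW(y|z)\le1$.
\end{IEEEproof}

For adaptive Gaussian steps with $\sum_t1/(2n\sigma_t^2)\le I$, such as noisy gradient descent, optimizing~\eqref{eq:event} over $\theta$ gives
\begin{align*}
P_{XY}(E)\le\exp\Big\{-\Big(\sqrt{\log(1/\alpha)}-\sqrt I\Big)^2\Big\}\qquad\text{for }\alpha<e^{-I},
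\end{align*}
in every dimension. For adaptive steps that use $w_t$ random records and have $r_t$ possible outputs, Blanc~\cite{Blanc} bounds the mutual information by $4\sum_tw_t(r_t-1)/n$. By Remark~\ref{rem:sibson} with $\theta=1/2$, the same quantity bounds Sibson's information of order $2$, and hence controls the probability of every event through~\eqref{eq:event}.

\subsection{Minimality of Residual Leakage}

Finally, no measure with the properties used above is uniformly smaller than $\LL_\theta$.

\begin{Theorem}\label{thm:min}
Fix $n$ and $\theta\in[0,1)$. Let $\Phi$ be a nonnegative function of channels on $n$ records, defined for all finite alphabets, such that
\begin{enumerate}
\item Theorem~\ref{thm:event} holds with $\Phi$ in place of $\LL_\theta$;
\item $\Phi(K)\le\Phi(K_1)+\max_{y_1}\Phi(K_2)$ for every two-step analysis;
\item $\Phi$ does not increase when each record $x_i$ is preprocessed by a fixed map $h_i$.
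\end{enumerate}
If $\Phi\le\LL_\theta$ on all channels, then $\Phi=\LL_\theta$.
\end{Theorem}

\begin{IEEEproof}
Fix a channel $K$. In~\eqref{eq:def}, we may take the infimum over strictly positive $Q$ and replace the maximum by a maximum over laws $R$ on $\{(x,y):K(y|x)>0\}$. The objective is convex in $Q$ and linear in $R$, so the minimax theorem gives
\begin{align}\label{eq:dual}
\LL_\theta(K)=\max_R\big\{\E_R\log K(Y|X)+H_R(Y|X_U)\big\}.
\end{align}
Here and below, $H_R$ denotes entropy when $(X,Y)\sim R$ and $U\sim\pi_\theta$ is independent of them. By continuity, it suffices to show that $\Phi(K)$ is at least the expression in braces for every rational $R$.

Identify $\Z$ with the integers modulo $q=|\Z|$, and let $N$ be a multiple of the denominators of $R$. Take $n$ independent records, each uniform on $\Z^N$, and view the data $\mathbf x$ as $N$ columns in $\Z^n$. Let $\mathcal T$ be the set of arrays whose columns have empirical distribution $R_X$. We use the standard estimates for types~\cite{CK} on the following analysis.

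The first step draws $\mathbf w$ uniformly from $\mathcal T$ and releases $\mathbf d=\mathbf x-\mathbf w$. Use the predictor
\begin{align*}
Q(\mathbf d|\mathbf x_u)=q^{-N(n-|u|)}\prod_{j=1}^NR_{X_u}\big((\mathbf x-\mathbf d)^{(j)}_u\big).
\end{align*}
Since $\log|\mathcal T|=NH_R(X)-O(\log N)$, this step has residual leakage at most
\begin{align*}
N\big[(1-\theta)n\log q-H_R(X|X_U)\big]+O(\log N).
\end{align*}

The next $N$ steps apply $K$ to the columns of $\mathbf x-\mathbf d$, with outputs $\mathbf y$. By property 3), each has $\Phi$ at most $\Phi(K)$.

The last step releases $\mathbf x-\mathbf d$ if $(\mathbf x-\mathbf d,\mathbf y)$ has joint empirical distribution $R$, and releases $\bot$ otherwise. Its predictor outputs $\bot$ with probability $1/2$. Otherwise it completes each column of $(\mathbf x-\mathbf d)_u$ according to $R_{X|X_u,Y}$, defined arbitrarily on null conditions. This step has residual leakage at most $NH_R(X|X_U,Y)+\log2$.

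Let $E$ be the event that the last output equals $\mathbf x-\mathbf d$. Each section of $E$ contains at most one point, so we may take $\alpha=q^{-nN}$. On the other hand,
\begin{align*}
\log\Pr(E)\ge N\big[\E_R\log K(Y|X)+H_R(Y|X)\big]-O(\log N).
\end{align*}
Apply properties 1) and 2), using $\Phi\le\LL_\theta$ for the first and last steps. The terms in $\log q$ cancel. Dividing by $N$ and letting $N\to\infty$, we obtain
\begin{align*}
\E_R\log K(Y|X)+H_R(Y|X)&\le\Phi(K)-H_R(X|X_U)+H_R(X|X_U,Y)\\
&=\Phi(K)-H_R(Y|X_U)+H_R(Y|X).
\end{align*}
By~\eqref{eq:dual}, $\Phi(K)\ge\LL_\theta(K)$.
\end{IEEEproof}

\begin{Remark}
Theorem~\ref{thm:min} asserts minimality, not uniqueness. Another measure with these three properties may be smaller than $\LL_\theta$ on some channels, but it must then be larger on others.
\end{Remark}

\end{document}
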